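# Active learning via repeated retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

General active learners that are known to approach the optimal number of labels enumerate the version space or sample from it. Learners that only retrain a classifier are usually analyzed through the disagreement coefficient, and can need exponentially more labels than the optimum. We determine what the restriction to retraining costs.

For any class of at most $2^D$ labelings of a pool of $m$ points, we give a polynomial-time learner that accesses the class only through weighted empirical risk minimization. When $(\log m)^{\omega(1)}\le D\le m^{o(1)}$, it uses at most
$$\exp\big((\sqrt2+o(1))\sqrt{\ln m\,\ln D}\big)=m^{o(1)}$$
times as many labels as the best computationally unbounded learner for that class. We prove that this factor, including the constant $\sqrt2$, is optimal among learners that retrain polynomially many times.

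## 1 Introduction

Suppose that a pool of $m$ points is labeled by an unknown member of a class $\mathcal H$, and that we want to recover the labels while paying for few of them. A learner that can list $\mathcal H$ does nearly as well as possible by querying points that divide the remaining hypotheses evenly [8, 16]. We study learners that cannot list $\mathcal H$. They can only *retrain*: choose labels and weights for the points, and obtain a hypothesis of least weighted error.

This is the access that a supervised learning routine provides. It supports query-by-bagging [1] and disagreement-based active learning [3, 7, 10], but disagreement-based methods can be far from optimal. For example, take $r$ hypotheses, each positive on its own private point, and add $\log_2 r$ points whose labels spell the index of the hypothesis. Then $\log_2 r$ labels suffice, while querying random points of disagreement takes $\Omega(r/\log r)$. To our knowledge, it has been open whether polynomially many retrainings suffice to compete with the optimal learner on every class.

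### 1.1 Problem statement and approach

Let $m\ge2$ and $\mathcal H\subseteq\{0,1\}^m$, and let $h^*\in\mathcal H$ be the target. Querying a point $i\in[m]$ reveals $h^*_i$. The *version space* $V$ consists of the hypotheses consistent with all labels seen so far. We write $\Delta(h,g)=\{i:h_i\ne g_i\}$, and the *error* of $g\in\{0,1\}^m$ is $|\Delta(h^*,g)|/m$.

Our benchmark $\mathrm{OPT}_\epsilon$ is the least $k$ for which some randomized learner makes at most $k$ queries and, for every target, attains error at most $\epsilon$ with probability at least $2/3$. That learner knows $\mathcal H$ and has unlimited computation.

Our learner has an *oracle* that, given $u\in\mathbb Z^m$, returns some maximizer of $u\cdot h$ over $\mathcal H$. This is weighted empirical risk minimization (ERM), with label $1[u_i>0]$ and weight $|u_i|$ on point $i$. It is also given $\epsilon\ge0$, a confidence parameter $\delta\le1/3$, and an integer
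$$D\ge\log_2(m|\mathcal H|/\delta).$$
For a class of VC dimension $d$, one can take $D=O(d\log m+\log(1/\delta))$.

We maintain a committee whose members are *sets* of hypotheses, each the set of all optimal solutions to a training problem. A set *splits* a point if it contains hypotheses giving that point different labels. A member abstains on the points it splits and votes on the others, so one wrong vote refutes the whole member.

To make members abstain less, we query a random sample and then retrain each member on an independent sample with artificial labels. This confines frequent abstention to a much smaller region, on which we recurse. Algorithm 1 gives the procedure, with parameters
$$B=280D\lceil\log_2m\rceil,\qquad A=\Big\lceil\sqrt{2\ln m/\ln B}\Big\rceil,\qquad N=32(m+11D),$$
$$m_a=4B^{1+a(a+1)/2},\qquad \rho_a=\frac{B}{2m_{a-1}},\qquad \gamma_a=\frac{2A-a}{8A}.$$
Its subroutine $\mathrm{Test}(g)$ makes label queries. It either finds a point where $g$ is wrong, or stops the entire run and outputs $g$.

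> **Algorithm 1.** $\mathrm{Cut}(a,I,C_1,\dots,C_N)$, started as $\mathrm{Cut}(A,[m],\mathcal H,\dots,\mathcal H)$.
>
> If $a=0$:
>
> 1. Query every point of $I$.
> 2. For each $i\in[m]$, let $g_i$ be a majority vote of the nonempty sets $C_j\cap V$ that do not split $i$, with ties broken arbitrarily.
> 3. Run $\mathrm{Test}(g)$ and return.
>
> If $a\ge1$:
>
> 4. Query each point of $I$ independently with probability $\rho_a$. Then fix any $g\in V$.
> 5. Draw independent sets $U_1,\dots,U_N$, each containing each point of $I$ independently with probability $\rho_a$. Do not query them.
> 6. While fewer than $\gamma_aN$ of the sets $C_j\cap V$ are empty:
>    - Let $O_j$ be the set of maximizers of $|U_j\cap\Delta(h,g)|$ over $h\in C_j\cap V$.
>    - Let $I'$ be the set of points of $I$ split by more than $N/2$ of the $O_j$.
>    - Run $\mathrm{Cut}(a-1,I',O_1,\dots,O_N)$.

The sets $C_j$ and $O_j$ are stored as weight vectors and are never listed.

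### 1.2 Related work

Hegedűs [16] and Hanneke [13] obtain near-optimal query bounds by testing the majority vote of the version space on a small specifying set. Dasgupta's greedy and splitting algorithms [8, 9] also work with an explicit class or cover. Query-by-committee [12], the splitting algorithm of Tosh and Dasgupta [19], and the algorithms of Katz-Samuels et al. [17] avoid enumeration by sampling consistent hypotheses. Bshouty et al. [6] obtain such samples from an NP oracle and a description of the class. Our lower bound shows that an ERM oracle cannot replace these forms of access at polylogarithmic cost in labels.

General reductions from active learning to ERM [3, 10] have guarantees in terms of the disagreement coefficient. Oracle-efficient online learning on a known pool [18] has bounds polynomial in $m$. Hazan and Koren [15] and Attias et al. [2] prove oracle lower bounds for online learning, where the learner does not choose the points. We know of no earlier guarantee within a factor $m^{o(1)}$ of the optimum for general classes given by an ERM oracle.

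Several of our ingredients are known. The rule for abstaining is the consistent selective strategy of El-Yaniv and Wiener [11]. Randomly retrained committees are due to Abe and Mamitsuka [1], and Hashimoto et al. [14] use their consensus as a tractable selective classifier. Our test combines specifying sets [13, 16] with Clarkson's reweighting method, in the form given by Brönnimann and Goodrich [5]. Lemma A.1 is a self-bounding argument [4].

### 1.3 Contributions

We show that Algorithm 1 competes with the optimal learner on every class, up to a factor $\mathrm{poly}(D)\cdot\exp\sqrt{2\ln m\ln B}$ (Theorem 3). For classes of polylogarithmic VC dimension this factor is $\exp O(\sqrt{\log m\log\log m})$. The guarantee extends to learning under an arbitrary distribution (Corollary 1).

We also prove a matching lower bound (Theorem 4), which holds even with superpolynomially many oracle calls and unlimited other computation. In particular, some classes can be learned with $\mathrm{polylog}(m)$ labels, although polynomially many retrainings leave $\exp\Omega(\sqrt{\log m\log\log m})$ labels necessary.

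## 2 Cutting the version space via retraining

The cost of Algorithm 1 depends on how many guesses it tests and how many labels each test needs. We bound these in turn. The parameters satisfy $D\ge3$, $A\le\lceil\log_2m\rceil\le D$, $m_A\ge m$, $\rho_a\le1/8$, and
$$B^A\le B\exp\sqrt{2\ln m\ln B}\le mB^{3/2}\le4700\,mD^3.\tag{1}$$

### 2.1 A bound on the number of guesses

Our first result does not depend on how guesses are tested.

**Theorem 1.** *With probability at least $1-\delta/2$, Algorithm 1 stops within $B^A$ calls to Test. Outside those calls, it makes at most $(A+4)B^{A+1}$ label queries and uses $\mathrm{poly}(m,D)$ time and oracle calls.*

After step 4, every consistent hypothesis is close to $g$ on $I$. The training objectives in step 6 are therefore integers of size $O(D)$ on average. This has two consequences:

- A member's optimal value falls each time its optimal set is refuted, so the loop is short.
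- The optimal sets of so small an objective can frequently split only $O(D/\rho_a)$ points, so the region shrinks.

The full proof is in supplemental Sections A.1 and A.2.

### 2.2 Testing a guess with few labels

If $\mathcal H$ can be learned with few labels, then every guess can be checked with few labels. A suitable set of points can be found without knowing the optimal learner or its cost.

**Theorem 2.** *Test can be implemented so that it outputs $g$ only if $g$ has error at most $4\epsilon$. For each $g\in\{0,1\}^m$, with probability at least $1-30mDe^{-10D}$, it uses $O((\mathrm{OPT}_\epsilon+1)D)$ labels and $\mathrm{poly}(m,D)$ time and oracle calls.*

Combining the two theorems gives the main guarantee. Section A.3 proves Theorems 2 and 3.

**Theorem 3.** *For every $\mathcal H$, every target and every $\epsilon\ge0$, the following holds with probability at least $1-\delta$. Algorithm 1 outputs a labeling of error at most $4\epsilon$, using $\mathrm{poly}(m,D)$ time and oracle calls and*
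$$O\Big((\mathrm{OPT}_\epsilon+1)\,B^3\exp\sqrt{2\ln m\ln B}\Big)$$
*labels, where $B=O(D\log m)$.*

Taking $\epsilon=0$ gives exact recovery. For every fixed $\eta>0$, the overhead is at most $m^\eta\,\mathrm{poly}(D)$.

### 2.3 Learning under a distribution

A large enough random pool inherits any learner for the underlying distribution. This gives the following statement, proved in Section A.4.

**Corollary 1.** *Let $\mathcal G$ have VC dimension $d$, and let $P$ be a distribution on its domain. Suppose some learner, which may know $P$, uses $n$ unlabeled examples and $k$ labels to reach error $\epsilon>0$ with probability $9/10$ for every target in $\mathcal G$. Then a polynomial-time learner with a weighted ERM oracle, given $n$, $d$ and $\epsilon$, reaches error $33\epsilon$ with probability $2/3$. It uses $m=\mathrm{poly}(n,d,1/\epsilon)$ unlabeled examples and*
$$(k+1)\cdot\mathrm{poly}(d,\log m)\cdot\exp O\big(\sqrt{\log m\,\log(d\log m)}\big)$$
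*labels.*

For example, if $d$ and $k$ are polylogarithmic in $1/\epsilon$ and $n$ is polynomial, then retraining achieves label complexity $\epsilon^{-o(1)}$, whatever the disagreement coefficient.

## 3 Limits of retraining

The exponential factor in Theorem 3 is necessary.

**Theorem 4.** *Let $m$ be sufficiently large, and let $\lambda,K$ be integers with $\log_2m\le\lambda\le K\le m^{1/41}$. Consider any randomized learner that makes at most $2^{\lambda/2}$ oracle calls and at most*
$$K^{-10}\exp\sqrt{2\ln m\ln K}$$
*label queries. There are a class $\mathcal H\subseteq\{0,1\}^m$ with*
$$\max\{\log_2|\mathcal H|,\ \mathrm{OPT}_0\}\le18K\lambda^3,$$
*an oracle for it, and a target that the learner identifies with probability at most $1/2$.*

Take $\lambda=\lceil\log_2^2m\rceil$, so that the theorem covers every learner with polynomially many calls. If $(\log m)^{\omega(1)}\le D\le m^{o(1)}$, take $K=\lfloor D/(20\lambda^3)\rfloor$. Then $\ln K$ and $\ln B$ both equal $(1+o(1))\ln D$, and factors polynomial in $D$ are of lower order. By Theorems 3 and 4, the optimal worst-case ratio to $\mathrm{OPT}_0+1$ is
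$$\exp\big((\sqrt2+o(1))\sqrt{\ln m\,\ln D}\big).$$

The hard class is a sequence of layers, each with a secret key. A hypothesis carries the keys of all layers before its own, and the target carries every key. A learner that knows the keys finds the layer by binary search.

To hide later layers from the oracle, we add decoys to earlier ones. Separate decoys for every later layer would make $\log|\mathcal H|$ as large as the number of layers. Lemma A.3 avoids this. It shows that, after a random encoding, a class of size $2^D$ is almost always outscored by a fixed family of only $2^{O(\lambda)}$ decoys. We apply it recursively along a tree. The proof is in Sections A.5 and A.6.

## 4 Discussion

Retraining suffices to approach optimal active learning within a subpolynomial factor, and we have identified the leading term in the exponent of that factor. Several questions remain. Our results assume noiseless labels, and we do not know the corresponding factor for agnostic learning. The upper bound loses a constant in accuracy when $\epsilon>0$, while the lower bound concerns exact recovery. The lower bound is also a black-box statement, so structured classes may admit better learners. We have not optimized the polynomial factors or evaluated the algorithm empirically.

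## A Supplementary materials

### A.1 Representing the committee

Call a set a *face* if it is the set of maximizers in $\mathcal H$ of a known integer vector $u$. The class $\mathcal H$ is the face of $u=0$. If $C$ is the face of $u$ and $v$ is an integer vector, then the maximizers of $v$ within $C$ form the face of $(\|v\|_1+1)u+v$.

Up to additive constants, each of the following is linear in $h$ with coefficients in $\{-1,0,1\}$:

- the number of agreements with given labels;
- the quantity $|U\cap\Delta(h,g)|$;
- the value $\pm h_i$.

So one oracle call decides whether $C\cap V$ is empty. If it is not, both $C\cap V$ and the optimal set in step 6 are faces. Two calls decide whether a face splits a given point. Each level of recursion adds $O(\log m)$ bits to the weights. Thus step 2, and each pass through step 6 apart from its recursive call, take polynomial time and $O(Nm)$ oracle calls.

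### A.2 The number of guesses

We first show that the optimal set of a small random objective splits few points.

**Lemma A.1.** *Let $C$ be a nonempty set of at most $2^D$ hypotheses, each satisfying $|I\cap\Delta(h,g)|\le22D/\rho$. Let $U$ contain each point of $I$ independently with probability $\rho$. Put*
$$f(U)=\max_{h\in C}|U\cap\Delta(h,g)|,$$
*and let $O$ be the set of maximizers. Then $\mathbb E\,2^{f(U)}\le2^{33D}$. Moreover, there are numbers $q_i\ge0$ with $\sum_{i\in I}q_i\le33D/\rho$ such that*
$$\mathbb P(O\text{ splits }i)\le\rho+q_i\qquad\text{for all }i\in I.$$

*Proof.* For each $h\in C$,
$$\mathbb E\,2^{|U\cap\Delta(h,g)|}\le(1+\rho)^{22D/\rho}\le2^{32D}.$$
Summing over $h$ gives the first claim. Jensen's inequality then gives $\mathbb Ef(U)\le33D$.

Let $q_i$ be the probability that $f(U\cup\{i\})>f(U\setminus\{i\})$. This event is independent of whether $i\in U$. If $O$ splits $i$ and $i\notin U$, then some maximizer differs from $g$ at $i$, so the event occurs. This proves the bound on the probability of splitting.

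Finally,
$$\rho\sum_{i\in I}q_i=\mathbb E\,\big|\{i\in U:f(U\setminus\{i\})<f(U)\}\big|.$$
For any one maximizer $h$, every point counted on the right lies in $U\cap\Delta(h,g)$. The count is therefore at most $f(U)$. ∎

*Proof of Theorem 1.* A call at level $a$ is *valid* if $|I|\le m_a$ and each point outside $I$ is split by at most $N/2$ of the $C_j$. The initial call is valid.

**Good events.** Consider a valid call with $a\ge1$. Condition on everything before it, and write $\rho=\rho_a$. We list four events. Each fails with probability at most $e^{-10D}$, where the last two are conditioned on any outcome of step 4 satisfying the second.

1. *Step 4 makes at most $B^{a+1}$ queries.* The mean is at most $\rho m_a=B^{a+1}/2$, so the Chernoff bound gives failure probability at most $\exp(-B^{a+1}/6)$.

2. *After step 4, every $h\in V$ has $|I\cap\Delta(h,g)|\le22D/\rho$.* A hypothesis differing from $h^*$ on more than $11D/\rho$ points of $I$ survives with probability at most $e^{-11D}$. Take a union bound and use the triangle inequality.

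3. *For this $V$, we have $\sum_j\max_{h\in V}|U_j\cap\Delta(h,g)|\le34DN$.* Lemma A.1, independence and Markov's inequality give failure probability at most $2^{-DN}$.

4. *For every possible later version space $V'\subseteq V$, the set $I'$ computed from $V'$ has at most $m_{a-1}$ points.*

To check the last event, fix $V'$. Let $q_{ij}$ be the numbers from Lemma A.1 for $C_j\cap V'$, or zero if that set is empty. At most $132D/\rho\le m_{a-1}$ points have $\frac1N\sum_jq_{ij}>1/4$. At any other point, the expected fraction of sets $O_j$ that split it is at most $1/4+\rho\le3/8$. The $U_j$ are independent, so Hoeffding's inequality puts that point in $I'$ with probability at most $e^{-N/32}$.

Since the target is fixed, a version space is determined by the set of queried points. There are thus at most $2^m$ choices of $V'$, and the failure probability is at most $m2^me^{-N/32}\le e^{-10D}$.

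Suppose now that no event has failed. Event 4 and the inclusions $O_j\subseteq C_j$ show that every recursive call is valid.

**Progress on return.** We claim that when a call at level $a$ returns, at least $\gamma_aN$ of its sets are disjoint from $V$. For $a\ge1$, this is the loop condition.

For $a=0$, let $z$ be the number of empty sets $C_j\cap V$ at step 2. All of $I$ has been queried, so every point has at least $N/2-z$ voters. At the point where $g$ is found to be wrong, at least half of the voters are refuted. The number of empty sets is then at least
$$z+\tfrac12(N/2-z)\ge N/4=\gamma_0N.$$

**Length of a loop.** In a call with $a\ge1$, define
$$\phi_j=1+\max_{h\in C_j\cap V}|U_j\cap\Delta(h,g)|,$$
with $\phi_j=0$ if $C_j\cap V$ is empty. These integers never increase. By event 3, their sum is initially at most $(34D+1)N$.

At the start of an iteration, fewer than $\gamma_aN$ of the $O_j$ are empty. When the recursive call returns, at least $\gamma_{a-1}N$ are disjoint from $V$. So at least $N/(8A)$ indices lose all their maximizers, and $\phi_j$ decreases for each of them. At most $8A(34D+1)+1\le B$ iterations are therefore started.

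**Totals.** There are at most $B^{A-a}$ calls at level $a$, and hence at most $B^A$ tests. Step 4 costs at most $B^{A+1}$ labels per level. Step 1 costs at most $m_0B^A=4B^{A+1}$ labels in total.

The initial call cannot return, because each of its sets contains $h^*$. The run must therefore stop inside Test. Section A.1 and (1) give the running time.

At most $B^A$ calls with $a\ge1$ begin up to the first failure. The total failure probability is at most $4B^Ae^{-10D}$. This is at most $\delta/2$ by (1), since $m/\delta\le2^D$ and $D\ge3$. ∎

### A.3 The test

Write $k=\mathrm{OPT}_\epsilon$, so that $k\le m$. Given $g$, call $h\in\mathcal H$ *far* if $|\Delta(h,g)|>4\epsilon m$.

**Lemma A.2.** *There is a nonnegative measure $q$ on $[m]$, of total mass at most $6k+2$, such that $q(\Delta(h,g))\ge1$ for every far $h$.*

*Proof.* Run an optimal learner for at most $k$ queries, answering according to $g$. Let $q_1(i)$ be the probability that it queries $i$, so $q_1$ has mass at most $k$. Call $h$ *missed* if the run queries a point of $\Delta(h,g)$ with probability less than $1/6$. Any other $h$ has $6q_1(\Delta(h,g))\ge1$.

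If $h$ is missed, this run coincides with the run on target $h$ with probability greater than $5/6$. Its output is therefore within distance $\epsilon m$ of $h$ with probability greater than $1/2$. It follows that any two missed hypotheses are within distance $2\epsilon m$.

If no far hypothesis is missed, take $q=6q_1$. Otherwise fix a missed far hypothesis $h_0$, and let $q_2$ be the uniform distribution on $\Delta(h_0,g)$. Every missed $h$ has $q_2(\Delta(h,g))\ge1/2$, so we can take $q=6q_1+2q_2$. ∎

*Proof of Theorem 2.* For $\kappa=1,2,4,\dots$, give every point weight 1 and repeat the following $\lceil3\kappa\ln m\rceil$ times.

1. Draw a sample $S$ of $44\kappa D$ points independently, in proportion to their weights.
2. Use the oracle to maximize $|\Delta(h,g)|$ among hypotheses that agree with $g$ on $S$.
3. If this yields a far $h$, double the weights on $\Delta(h,g)$. Otherwise query $S$ and finish: return if some label differs from $g$, and output $g$ if none does.

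Only the final sample is queried. If $g$ is output, then $h^*$ agrees with $g$ on $S$, so $h^*$ is not far.

Consider the first $\kappa\ge6k+2$. It satisfies $\kappa\le12k+4\le14m$, so it is used for at most $30mD$ iterations. In each iteration, except with probability $2^De^{-11D}\le e^{-10D}$, the sample meets every $\Delta(h,g)$ that holds more than a $1/(4\kappa)$ fraction of the weight.

On these events, the total weight after $T$ doublings is at most $me^{T/(4\kappa)}$. Averaging with respect to the measure of Lemma A.2 shows that some point has been doubled at least $T/\kappa$ times. Hence
$$2^{T/\kappa}\le me^{T/(4\kappa)},$$
which gives $T<3\kappa\ln m$. The procedure therefore finishes by this value of $\kappa$, using $O((k+1)D)$ labels. ∎

*Proof of Theorem 3.* Apply Theorem 2 to each of the first $B^A$ tests, conditionally on the past. By (1), their total failure probability is at most $141000\,m^2D^4e^{-10D}$. This is at most $\delta/2$, since $m^2/\delta\le4^D$ and $D\ge3$.

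Together with Theorem 1, the number of labels is
$$O\big((k+1)DB^A+AB^{A+1}\big)=O\big((k+1)B^{A+2}\big).$$
The first inequality in (1) completes the proof. ∎

### A.4 From distributions to pools

We use two standard facts about a class of VC dimension $d$, under the usual measurability conditions. It has an $\eta$-cover, for disagreement probability under $P$, of log-size $O(d\log(1/\eta))$. Also, $O(d\eta^{-2}\log(1/\eta))$ samples estimate all pairwise disagreement probabilities to within $\eta$, with probability $0.99$.

*Proof of Corollary 1.* Put $\eta=\min\{\epsilon,1/(100n)\}$ and fix such a cover $\mathcal N\subseteq\mathcal G$. Form the pool from $s=\Theta(d\eta^{-2}\log(1/\eta))$ independent groups of $n$ examples. For the analysis, attach to each group an independent random seed for the given learner.

By uniform convergence, Hoeffding's inequality and a union bound over $\mathcal N$, both of the following hold with probability at least $9/10$:

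- Pool distances and $P$-distances between members of $\mathcal G$ differ by at most $\eta$.
- For every target in $\mathcal N$, the given learner succeeds on at least $4/5$ of the groups.

Fix such a pool and seeds. For any $h\in\mathcal G$, choose $f\in\mathcal N$ within $P$-distance $\eta$. The two differ on at most $2\eta ns\le s/50$ groups.

Now pick a random group, run the given learner on it, and replace its output by the closest member of $\mathcal N$ under $P$. With probability at least $4/5-1/50>2/3$, the result is within $P$-distance $2\epsilon$ of $f$. It is then within pool distance $2\epsilon+2\eta\le4\epsilon$ of $h$.

Thus $\mathrm{OPT}_{4\epsilon}\le k$ for the restriction of $\mathcal G$ to the pool. By Sauer's lemma we may take $D=O(d\log m)$ with $\delta=1/10$, and Theorem 3 gives a labeling with pool error at most $16\epsilon$. One more ERM call gives a member of $\mathcal G$ with pool error at most $32\epsilon$, and hence $P$-error at most $33\epsilon$. ∎

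### A.5 Hiding a large class behind a small one

A *halfspace* is a set of the form $\{x\in\{0,1\}^r:u\cdot x>t\}$. We use the standard fact that there are at most $2^{r^2}$ halfspaces for $r\ge2$.

Given $n$, an even integer $M$, and $s\ge2$, we define a random encoder
$$\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{nMs}.$$
The output positions form $n$ rows of $M$ *slots*, each with $s$ positions. Make the following choices independently and uniformly:

- In each row, choose one *live* slot.
- In each slot, choose an ordered pair $(z^0,z^1)$ of distinct positions.

The string $\mathrm{Enc}(p)$ has exactly one 1 in each slot. In the live slot of row $j$, the 1 is at $z^{p_j}$. In every other slot it is at $z^0$.

For a fixed encoder, each output bit is a constant, an input bit, or the complement of an input bit. Each input bit appears at the position $z^1$ of its live slot.

**Lemma A.3.** *Let $\lambda\ge6$ and $D'\ge1$ be integers. Suppose $M\ge128\lambda^2(D'+\lambda)$ and $nMs\le2^\lambda$. There is a family $\mathcal F\subseteq\{0,1\}^{nMs}$ of size at most $2^{5\lambda}$ such that, for every $\mathcal P\subseteq\{0,1\}^n$ with $|\mathcal P|\le2^{D'}$ and every real vector $u$,*
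$$\mathbb P\Big(\max_{p\in\mathcal P}u\cdot\mathrm{Enc}(p)>\max_{f\in\mathcal F}u\cdot f\Big)\le7\cdot2^{-\lambda}.$$

*Proof.* Let $\nu$ be the law of $\mathrm{Enc}(0)$. We first prove that every halfspace $G=\{x:u\cdot x>t\}$ satisfies
$$\mathbb P\big(\exists p\in\mathcal P:\mathrm{Enc}(p)\in G\big)\le8\lambda2^\lambda\,\nu(G)+6\cdot2^{-\lambda}.\tag{2}$$

Condition on the unordered pairs. A choice of one position from each pair corresponds to a sign vector indexed by slots. The $u$-value of that choice is a constant plus the inner product of the sign vector with some vector $w\ge0$.

The string $\mathrm{Enc}(0)$ corresponds to a uniform sign vector $\sigma$, independent of the live slots. The string $\mathrm{Enc}(p)$ corresponds to the vector $\sigma^p$ obtained by flipping the live slots of the rows with $p_j=1$.

Order the slots so that $w_1\ge w_2\ge\cdots$, and call the first $M$ of them *large*. Let $E$ be the set of large live slots, and put
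$$W=\sum_{i>M/2}w_i^2,\qquad Y=\sum_{i>M,\ i\text{ live}}w_i^2.$$
We use four events.

(a) *$|E|\le\lambda$.* The size of $E$ is a sum of independent indicators, one per row, with total mean 1. So $\mathbb E\,2^{|E|}\le e$, and the event fails with probability at most $2\cdot2^{-\lambda}$.

(b) *$Y\le2\lambda W/M$.* This is immediate if $W=0$. Otherwise, the rows contribute independent terms of size at most $w_M^2\le2W/M$, with total mean at most $W/M$. So $\mathbb E\,2^{YM/(2W)}\le e^{1/2}$, and the event fails with probability at most $2\cdot2^{-\lambda}$.

(c) *For every $p\in\mathcal P$, the slots outside $E$ contribute at most $2\sqrt{2Y(D'+\lambda)}$ to $w\cdot(\sigma^p-\sigma)$.* Given the live slots, this contribution is twice a Rademacher sum of variance at most $Y$. Hoeffding's inequality and a union bound give failure probability at most $2^{-\lambda}$.

Put $R=8\lambda$. Under (b) and (c), the assumption on $M$ bounds that contribution by $\sqrt{W/R}$.

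For the last event, fix live slots satisfying (a). Deal the slots outside $E$ cyclically into $R$ groups, in decreasing order of weight. Each member of a group weighs at least as much as each of the next $R-1$ slots dealt. So $R$ times the group's sum of squared weights is at least the sum over all slots, less at most $R+\lambda\le M/2$ terms. Each group therefore has sum of squared weights at least $W/R$.

(d) *Some group has $\sum w_i\sigma_i\le-\frac12\sqrt{W/R}$.* A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, each group has this property with probability at least $3/32$. The groups are independent, so the event fails with probability at most $(29/32)^{8\lambda}\le2^{-\lambda}$.

Suppose all four events hold and $\mathrm{Enc}(p)\in G$. Starting from $\sigma$, copy $\sigma^p$ on $E$ and negate the group from (d). The negation gains at least $\sqrt{W/R}$. The resulting vector thus has value at least that of $\sigma^p$, and corresponds to a point of $G$.

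Given the live slots, this vector is the image of $\sigma$ under one of at most $R2^\lambda$ fixed sign changes. Each of these preserves the uniform distribution. A union bound, followed by averaging over the pairs, proves (2).

Now let $r=nMs$, and draw $8\lambda4^\lambda r^2\le2^{5\lambda}$ samples from $\nu$. A halfspace of measure at least $4^{-\lambda}/(8\lambda)$ is missed with probability at most $e^{-r^2}$. Some sample therefore meets all such halfspaces, and we take it as $\mathcal F$.

The halfspace $\{x:u\cdot x>\max_{f\in\mathcal F}u\cdot f\}$ misses $\mathcal F$, so its measure is less than $4^{-\lambda}/(8\lambda)$. Applying (2) to it proves the lemma. ∎

### A.6 Proof of the lower bound

**Parameters.** In this section we redefine $A$, and set
$$A=\Big\lfloor\sqrt{2\ln m/\ln K}\Big\rfloor-8,\qquad L=K^A,\qquad b=9KA\lambda,\qquad M=384\lambda^2b,$$
$$s_a=4K^{a+1},\qquad n_0=b,\qquad n_{a+1}=KMs_an_a.$$
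The assumptions give $1\le A\le\lambda$. For large $m$ we have $b\le K^4$ and $4KM\le K^7$, so
$$n_A=b(4KM)^AK^{A(A+1)/2}\le K^{(A+8)^2/2}\le m.$$
Also $L\ge K^{-9}\exp\sqrt{2\ln m\ln K}$, so the learner makes at most $L/20$ label queries.

For $0\le a<A$, let $\mathcal F_a$ be the family of Lemma A.3 for $(n_a,M,s_a)$ and $D'=2b$. Its members are the *decoys* of height $a$. Fix a map
$$\psi:\{0,1\}^b\to\prod_{a<A}\mathcal F_a^K$$
that is onto when restricted to any halfspace of density at least $2^{-\lambda}$.

Such a map exists. Its codomain has size at most $2^{5\lambda KA}\le2^{b-4\lambda}$. A random map therefore misses a given value on a given such halfspace with probability at most $\exp(-2^{3\lambda})\le\exp(-b^3)$, and there are at most $2^{b^2+b}$ such pairs. The families $\mathcal F_a$ and the map $\psi$ are public.

**The class.** Take a complete $K$-ary tree of height $A$, with leaves $1,\dots,L$ from left to right. Each nonroot node $v$ of height $a$ has an independent secret encoder $\mathrm{Enc}_v$ with parameters $(n_a,M,s_a)$. Each leaf $j$ has an independent uniform key $y_j\in\{0,1\}^b$. Write $\psi_v(y)$ for the component of $\psi(y)$ indexed by the height of $v$ and its position among its siblings.

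Relative to a leaf $\ell$, a node is:

- *active* if it lies on the path from the root to $\ell$;
- *finished* if all its leaves precede $\ell$;
- *pending* if it is a later sibling of an active node.

For each leaf $\ell$ and each $y\in\{0,1\}^b$, assign strings to the finished and active nodes, from the bottom up. A finished leaf $j$ gets $y_j$, and the active leaf gets $y$. An internal node gets the concatenation of one segment for each child $v$. That segment is $\psi_v(y)$ if $v$ is pending, and otherwise it is $\mathrm{Enc}_v$ applied to the string of $v$.

Let $h_{\ell,y}$ be the string of the root, padded with zeros to length $m$. *Layer $\ell$* consists of the $h_{\ell,y}$ over all $y$, and $\mathcal H$ is the union of the layers. Thus $|\mathcal H|\le L2^b\le2^{2b}$. The target is $h_{L,y_L}$. The oracle breaks ties by least $\ell$ and then by least $y$.

**An informed learner needs few labels.** Follow the bits of leaf $j$ upward through the positions $z^1$ of their live slots. This identifies $b$ pool points, which we call *block $j$*.

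In $h_{\ell,y}$, block $j$ reads $y_j$ if $j<\ell$, and reads $y$ if $j=\ell$. If $j>\ell$, it reads $b$ positions of a decoy, and these positions do not depend on $y_j$. The probability that some decoy displays a key in this way is at most
$$LA\,2^{5\lambda-b}\le2^{-\lambda}.$$
Call the secrets *good* if none does.

For good secrets and any target in $\mathcal H$, the blocks that display their keys form a prefix. Binary search finds its length $j$. The target is then either $h_{j,y_j}$ or $h_{j+1,y}$, where $y$ is read from block $j+1$; we omit any candidate whose layer does not exist. One more query distinguishes the two. Since $L\le2^\lambda$,
$$\mathrm{OPT}_0\le b(\lambda+3)\le18K\lambda^3.$$

**A simulated interaction.** Fix the learner's random bits. We maintain a pointer $\ell$, initially 1. We reveal to the learner the encoders of all active and finished nodes and the keys of all finished leaves. This information determines layers $1,\dots,\ell$, and we answer oracle calls using only those layers.

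The revealed information also determines a map $\Phi$ such that every hypothesis in a layer $\ell'\ge\ell$ has the form
$$\Phi\big(x_0,(x_v)_{v\text{ pending}}\big).\tag{3}$$
Here $x_0$ is the string of leaf $\ell$, and $x_v$ is the segment belonging to $v$. Each coordinate of $\Phi$ is a constant, an input bit, or the complement of an input bit.

A label query is a *hit at $v$* if its coordinate of $\Phi$ reads a position of $x_v$ belonging to one of the secret pairs of $\mathrm{Enc}_v$. After a hit at $v$, move the pointer to the first leaf beyond the subtree of the parent of $v$. After any other query, move it forward by one. If the pointer reaches or passes $L$, stop and count the learner as successful.

Labels are answered truthfully, and each is determined by the information revealed after the move. Indeed, a query to $x_0$ reads the newly revealed key, a query to $x_v$ that is not a hit reads a zero of $x_v$, and a hit reveals all of $x_v$.

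Given the learner's view, the unrevealed secrets are therefore independent. They keep their original laws, except that each pending encoder is conditioned on its pairs avoiding the positions already queried.

A node of height $a$ remains pending for at most $K^{a+1}$ queries, and each position lies in a pair with probability $2/s_a$. The conditioning event thus has probability at least $1/2$. It at most doubles the probability of any event concerning that encoder.

**The pointer moves slowly.** A query to a pending node of height $a$ is a hit with conditional probability at most $4/s_a=K^{-(a+1)}$. A hit advances the pointer by at most $K^{a+1}$. Each query therefore advances it by at most 2 in expectation.

By Markov's inequality, the pointer reaches $L$ within $L/20$ queries with probability at most $1/5$. If it does not, then $y_L$ is still uniform given the view and all other secrets. Distinct values of $y_L$ give distinct targets. The simulated learner therefore succeeds with probability at most $1/5+2^{-b}$.

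**The simulation matches the oracle.** Consider a call $u$ made while the pointer is at $\ell$, and condition on the view. By (3), the objective on layers $\ell'\ge\ell$ equals
$$c+u_0\cdot x_0+\sum_{v\text{ pending}}u_v\cdot x_v,$$
where $c$, $u_0$ and the $u_v$ are determined by the view.

For each pending $v$, let $f_v$ be a decoy of its height that maximizes $u_v$. In any later layer, $x_v$ is either a decoy or $\mathrm{Enc}_v(p)$. In the second case, $p$ belongs to the set of strings that $v$ receives across all hypotheses. That set has size at most $2^{2b}$ and is independent of $\mathrm{Enc}_v$. By Lemma A.3 and the doubling bound, except with probability $14\cdot2^{-\lambda}$,
$$u_v\cdot x_v\le u_v\cdot f_v\qquad\text{in every later layer.}$$

Among the strings $y$ with $\psi_v(y)=f_v$ for all pending $v$, let $y^\circ$ maximize $u_0\cdot y$. The map $\psi$ is not onto on the halfspace $\{y:u_0\cdot y>u_0\cdot y^\circ\}$, so that halfspace has density less than $2^{-\lambda}$. The key $y_\ell$ is still uniform. Hence, except with probability $2^{-\lambda}$,
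$$u_0\cdot y_\ell\le u_0\cdot y^\circ.$$

Every later layer has $x_0=y_\ell$. So on these events, $h_{\ell,y^\circ}$ scores at least as high as every hypothesis in a later layer, and the simulated answer is the true one.

There are at most $KA$ pending nodes, and $KA\le K^2\le2^{\lambda/20}$. The probability that any simulated answer is wrong is at most
$$2^{\lambda/2}(14KA+1)2^{-\lambda}=o(1).$$

The real learner therefore succeeds with probability at most $1/5+o(1)$, averaged over the secrets and its own random bits. The secrets are good with probability $1-o(1)$. So for some good choice of secrets, its success probability is at most $1/2$. This proves Theorem 4. ∎
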